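# Barren plateaus and unitary designs from uniform Ising pulses on odd periodic lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variational circuits apply the same pulse to every qubit. They have only a few angles per layer, and the standard proofs of barren plateaus, which average over gates one at a time, do not reach them. We study the Hamiltonian variational ansatz of the nearest-neighbor Ising model with transverse and longitudinal fields. It acts on the $n$ qubits of a periodic hypercubic lattice of odd side length, in any fixed dimension. With three independent random angles per layer, we prove that it forms an approximate unitary $t$-design at depth $\mathrm{poly}(n,t)$, relative to the unitaries that commute with the lattice symmetries. This holds for $t$ up to an exponential in the side length. At polynomial depth, every gradient component therefore has variance $O(n^3 2^{-n})$, for every input state and every observable of unit norm. The same holds for any finer sharing of angles within a layer, and for any prescribed schedule perturbed by independent Gaussian noise of inverse-polynomial width. The polynomials we obtain have high degree.

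---

Quantum hardware is often much easier to drive collectively than qubit by qubit. The most widely used structured variational circuits are collective as well. In the quantum approximate optimization algorithm [1] and the Hamiltonian variational ansatz [2], each angle multiplies an extensive sum of identical terms, so the number of parameters per layer does not grow with the system.

McClean, Boixo, Smelyanskiy, Babbush and Neven [3] showed that gradients are exponentially small once a randomly initialized circuit forms a 2-design, and they pointed to structure as a possible remedy. Their hypothesis is now well understood for circuits of independent gates. These form designs of every polynomial order at polynomial depth [4, 5], with spectral gaps that are known very precisely [6].

Much less is known when an angle is shared by a whole layer. Sharing removes the plateau in some models [7], and numerical results for the Hamiltonian variational ansatz depend on the Hamiltonian [8, 9]. Lie algebraic formulas give the variance after the circuit has mixed over the group it generates [9, 10], but they do not show that this happens at polynomial depth. Random global pulses do mix eventually [11, 12]. Hu et al. [11] identify the efficiency of this process as an open question and give numerical evidence that it is fast. On an open chain, the ends provide a reference from which uniform pulses can imitate addressed gates [13]. On a periodic lattice, symmetry forbids this. Translation-invariant random circuits have been analyzed in the limit of infinite local dimension [14], but to our knowledge no polynomial mixing bound was known for uniform Ising pulses on a periodic lattice, even on a ring.

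We prove such a bound in every fixed dimension, for lattices of odd side length. The lattice symmetries turn out to be the only structure that survives in the low moments of the circuit, and a barren plateau follows. The main idea is that the state of the system can tell the qubits apart even though the pulses cannot. We first state the results, then describe this mechanism and compare it with classical weight sharing. Complete proofs are in the appendices.

### Gradient concentration in uniformly driven circuits

Place a qubit on each of the $n=\ell^d$ vertices of the torus $\mathbb Z_\ell^d$, and let

$$H_X=\sum_i X_i,\qquad H_Z=\sum_i Z_i,\qquad H_{ZZ}=\sum_{\langle ij\rangle}Z_iZ_j ,$$

where the last sum runs over all nearest-neighbor edges. The circuit of depth $L$ is

$$U=\prod_{l=1}^{L}e^{-i\beta_lH_X}\,e^{-i\alpha_lH_Z}\,e^{-i\gamma_lH_{ZZ}}. \tag{1}$$

We also allow any finer *sharing pattern*. In a pattern, the terms of each of the three sums are partitioned into classes, in the same way in every layer, and each class has its own angle. The sum of the terms in a class is a *generator*. The two extremes are Eq. (1) and the circuit with one angle per gate.

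All angles are independent. We assume that each is *$\delta$-spread* for some $0<\delta\le1$, meaning that

$$|\langle e^{im\theta}\rangle|\le 1-\delta\quad\text{for all integers } m\neq0 .$$

Uniform angles have $\delta=1$. A Gaussian angle of variance $\sigma^2$ has $\delta=1-e^{-\sigma^2/2}$, whatever its mean. Different angles may have different distributions.

Let $G$ be the group of automorphisms of the torus that preserve every class. For Eq. (1), it consists of all translations, reflections and permutations of the axes. In all cases $|G|\le 2^dd!\,n$. The circuit lies in the group $\mathsf U_G$ of unitaries that commute with $G$, so the natural comparison is with the Haar measure on $\mathsf U_G$. Define

$$M^{(t)}_L(Q)=\big\langle U^{\otimes t}\,Q\,U^{\dagger\otimes t}\big\rangle ,$$

and let $M^{(t)}_G$ be the same average with $U$ Haar distributed in $\mathsf U_G$. We measure their difference in the operator norm induced by the Hilbert–Schmidt norm.

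**Theorem 1.** *For every $d\ge1$ there are constants $c_0,C_0,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$ be odd and let $1\le t\le 2^{c_0\ell}$. For every sharing pattern and all independent $\delta$-spread angles,*

$$\big\|M^{(t)}_L-M^{(t)}_G\big\|\le \exp\!\left(-\frac{\delta L}{(nt)^{C_0}}\right).$$

Passing to the diamond norm costs at most a factor $2^{nt}$. The circuit is therefore an approximate $t$-design for $\mathsf U_G$ at depth $\mathrm{poly}(n,t)/\delta$. The theorem does not require the pulses to generate all of $\mathsf U_G$, which short-range translation-invariant Hamiltonians in general fail to do [15].

Now consider the objective $E=\mathrm{Tr}(HU\rho\,U^\dagger)$. Write $\bar E$ for its Haar average over $\mathsf U_G$ and $\partial_kE$ for its derivative with respect to any one angle.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $t$ be even and $L\ge (nt)^{C_0+2}/\delta$. For every state $\rho$, every Hermitian $H$ with $\|H\|\le1$, and every angle,*

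$$\big\langle (E-\bar E)^t\big\rangle\le\left(\frac{C_1\,t\,n}{2^n}\right)^{t/2},\qquad \big\langle(\partial_kE)^t\big\rangle\le\left(\frac{C_1\,t\,n^3}{2^n}\right)^{t/2},$$

*where $C_1$ depends only on $d$.*

For $t=2$ this gives $\mathrm{Var}[\partial_kE]=O(n^32^{-n})$. The exponential rate is the one found in Ref. [3] for a Pauli observable and a fully random circuit. Larger $t$ gives stronger tail bounds through Markov's inequality. The input may be $|0\rangle^{\otimes n}$, $|+\rangle^{\otimes n}$ or any other state chosen independently of the angles, and the observable may be local or global.

### Telling qubits apart without addressing them

The $t$-th moment describes the same pulses acting on $t$ disjoint tori. To bound its spectral gap, we show that an operator which almost commutes with the pulses is close to a linear combination of graph automorphisms. Such an operator also almost commutes with every pulse sequence of polynomial length, so we are free to design these sequences. This use of short words is the comparison method for random walks on groups [16], applied to random circuits in Ref. [6].

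Pulses of angle $\pi/4$ are Clifford operations. They act on Pauli strings as $2\times2$ matrices whose entries are polynomials in the adjacency matrix $A$ modulo two, as in the theory of Clifford cellular automata [13, 17]. For odd $\ell$, these polynomials form a product of finite fields. Growth theorems for $\mathrm{SL}_2$ [18] then provide short pulse sequences for all the maps $|x\rangle\mapsto|u x\rangle$, where $u$ is an invertible polynomial in $A$.

Conjugating $H_Z$ by these maps gives diagonal Hamiltonians that are sensitive to the whole sequence $x_i,(Ax)_i,(A^2x)_i,\dots$ at each site $i$. This sequence serves as a *label* for the site. When the labels satisfy no short linear relation, the unordered list of labels determines $x$ up to a graph automorphism. An almost conserved operator can then connect $x$ only to its symmetric images. Combining this constraint with the same one in the $X$ basis leaves only the automorphisms. Playing two complementary bases against each other is an idea from Refs. [19].

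The main difficulty is that exceptional strings cannot be dismissed for being few. The usual initial states are exceptional, and a small invariant subspace would destroy the gap. We show that if an almost conserved operator had weight on strings where two distant sites share a label, there would be an $\mathrm{SU}(2^p)$-invariant vector on $4d$ chains of $p$ qubits. No such vector exists when $2^p>4d$. All other short relations reduce to this case.

### Contrast with weight sharing in classical networks

Weight sharing is central to convolutional and graph neural networks, where it limits how well a network can distinguish positions. Random features attached to the vertices largely remove this limit, because they act as identifiers [20]. Our labels play a similar role, with the difference that nobody has to supply them. Superposition produces them from any input, including a perfectly symmetric one. In the end, sharing only splits the Hilbert space into sectors of dimension about $2^n/|G|$ or more.

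Sharing can still help when it is accompanied by further structure. If $H_Z$ is removed from Eq. (1) on a ring, the circuit describes free fermions, and the Ising energy has no barren plateau [21]. One additional uniform field is thus enough to change the behavior completely. Our results are also consistent with large gradients under a constraint of short total evolution time [22], since they require $\delta L$ to be polynomially large.

### Conclusions

Three random numbers per layer suffice to produce symmetric unitary designs and barren plateaus at polynomial depth, on periodic hypercubic lattices of odd side length in any fixed dimension. For this family, the result answers the question of whether random global control mixes efficiently. It also shows that a physically motivated ansatz with maximal spatial sharing does not escape the obstruction of Ref. [3].

Several cases remain open. Our exponent $C_0$ is large and not explicit, so the theorems say nothing about shallow circuits. For even $\ell$, the adjacency matrix is generally not diagonalizable in characteristic two, and our pulse construction does not apply. We also do not treat angles repeated from layer to layer, or the circuit without $H_Z$ in two or more dimensions.

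### Appendix I

This appendix proves Theorem 1. All constants depend only on $d$. The side $\ell$ is odd and sufficiently large, and $t\le2^{c_0\ell}$ with $c_0$ sufficiently small.

**Reduction to an almost conserved operator.** The unitary $U^{\otimes t}$ is the same circuit run on the graph $\Gamma$ made of $t$ disjoint tori, which has $N=tn$ vertices. From now on, the generators and $H_X,H_Z,H_{ZZ}$ are summed over all copies. Each has norm at most $dN$. A *pulse* is $e^{-i\theta V}$, where $V$ is one of these operators. Distances are graph distances, and are infinite between different copies. We use the normalized norm $\|Q\|_2^2=2^{-N}\mathrm{Tr}\,Q^\dagger Q$ and its inner product.

Let $\mathcal A$ be the automorphism group of $\Gamma$, acting by permuting qubits. The elements that commute with every generator form the subgroup $\mathcal G=G\wr S_t$. Let $\mathcal S$ be the linear span of $\mathcal G$. Conjugation by a pulse fixes $\mathcal S$ pointwise and preserves $\mathcal S^\perp$.

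Let $M$ be the moment operator of any one layer. Take $O\in\mathcal S^\perp$ with $\|O\|_2=1$, and define $\varepsilon\ge0$ by $\|MO\|_2^2=1-\delta\varepsilon^2$. We will show that

$$\varepsilon\ge N^{-O(1)}. \tag{2}$$

This suffices. It shows that $M_L^{(t)}$ converges at the stated rate to the projector onto $\mathcal S$. The map $M_G^{(t)}$ is the orthogonal projector onto the operators fixed by $\mathsf U_G$. That space contains $\mathcal S$ and is fixed by $M$, so by Eq. (2) it equals $\mathcal S$.

Write $M=M_3M_2M_1$, with one factor for each of the three sums. The generators belonging to $M_j$ commute and have integer spectra. In their joint eigenbasis, $M_j$ multiplies each matrix entry by a product of factors $\langle e^{im\theta}\rangle$. Let $\Pi_j$ project onto the operators that commute with these generators. Then $M_j$ is the identity on the range of $\Pi_j$, and it has norm at most $1-\delta$ on the orthogonal complement.

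Set $O_0=O$ and $O_j=M_jO_{j-1}$. We obtain

$$\delta\,\|(1-\Pi_j)O_{j-1}\|_2^2\le\|O_{j-1}\|_2^2-\|O_j\|_2^2\le\delta\varepsilon^2 .$$

Hence $\|O_j-O_{j-1}\|_2\le2\varepsilon$, and $\|(1-\Pi_j)O\|_2\le5\varepsilon$ for $j=1,2,3$.

We may assume $\varepsilon\le1/2$. Call a quantity *negligible* if it is at most $N^C(\varepsilon+2^{-\ell})^c$ for constants $c,C>0$. These constants may change from line to line, but they do not depend on $c_0$. Write $Q\approx Q'$ if $\|Q-Q'\|_2$ is negligible. The product rule for commutators gives

$$[W,O]\approx0,\qquad [W^\dagger VW,O]\approx0 \tag{3}$$

whenever $W$ is a product of $N^{O(1)}$ pulses and $V$ is a generator or one of $H_X,H_Z,H_{ZZ}$. In particular, Eq. (3) covers the global Hadamard transform, $H_Y=\sum_iY_i$ and $H_{XX}=\sum_{\langle ij\rangle}X_iX_j$.

Call a set $B\subset\mathbb F_2^N$ of basis strings *rare* if $\sum_{x\in B}|x\rangle\langle x|\,O\approx0$. All our estimates are uniform, so a union of $N^{O(1)}$ rare sets is rare.

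**Linear maps from uniform pulses.** We identify a set of vertices with its indicator vector over $\mathbb F_2$. Let $A$ be the adjacency matrix over $\mathbb F_2$, and let $R=\mathbb F_2[A]$. This ring is the same for $\Gamma$ as for one torus. It has dimension at most $n$ and consists of symmetric matrices.

Let $T_\mu$ be translation by the lattice vector $e_\mu$. If $K$ is a power of two, then

$$A^K=\sum_{\mu=1}^d\big(T_\mu^K+T_\mu^{-K}\big). \tag{4}$$

Since $\ell$ is odd, some such $K>1$ is congruent to $1$ modulo $\ell$, and for it $A^K=A$. The sequence $A,A^2,\dots$ is therefore periodic, and the minimal polynomial of $A$ is squarefree. Thus $R$ is a product of finite fields $F$, one for each irreducible factor. The image $\lambda_F$ of $A$ generates $F$, and different $\lambda_F$ have different minimal polynomials.

We use three published facts about $\mathrm{SL}_2(\mathbb F_q)$ for $q=2^k\ge4$.

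* (a) It is nonabelian and simple, and each automorphism is an inner automorphism composed with a field automorphism [23].
* (b) Each proper subgroup fixes a line, lies in a dihedral group of order $2(q\pm1)$, or is conjugate to $\mathrm{SL}_2$ of a proper subfield. This is Dickson's classification [23].
* (c) For every generating set, each element is a word of length $(\log q)^{O(1)}$ in the generators and their inverses, with absolute constants [18].

**Lemma 1.** *For every unit $u\in R$, the unitary $W_u:|x\rangle\mapsto|ux\rangle$ is, up to a phase, a product of $n^{O(1)}$ pulses.*

*Proof.* It is enough to treat one torus. Represent $X^xZ^z$, up to a phase, by the column $(x,z)$. The $\pi/4$ pulses of $H_X$, $H_Z$ and $H_{ZZ}$ act by conjugation as

$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\A&1\end{pmatrix}.$$

The last formula uses that every vertex has even degree. These three involutions generate a subgroup $\Omega$ of $\prod_F\mathrm{SL}_2(F)$.

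Fix a factor with $|F|>2$. The image of $\Omega$ in it fixes no line and contains a subgroup of order four. It also contains the product of the first and third generators, which has trace $\lambda_F$. By (b), the image is all of $\mathrm{SL}_2(F)$. Let $\Delta=n^{O(1)}$ be at least $6$ and at least the word length in (c) for every factor.

Let $F'$ be any other factor. We claim that the kernel of $\Omega\to\mathrm{SL}_2(F')$ has nontrivial image in $\mathrm{SL}_2(F)$. If $|F'|=2$, this holds because the kernel has index at most six. Otherwise, failure of the claim would give an isomorphism $\mathrm{SL}_2(F')\to\mathrm{SL}_2(F)$ that matches the generators. By (a), the traces $\lambda_{F'}$ and $\lambda_F$ would then have the same minimal polynomial, which is false.

By Schreier's lemma, this kernel is generated by words of length at most $2\Delta+1$. So there is a word of that length which is trivial at $F'$ and nontrivial at $F$.

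We combine these words by commutators, following Ref. [24]. If $g$ and $g'$ are nontrivial at $F$, simplicity gives a word $h$ of length at most $\Delta$ such that the group commutator of $g$ and $hg'h^{-1}$ is nontrivial at $F$. This commutator is trivial wherever $g$ or $g'$ is trivial. A binary tree of depth at most $\lceil\log_2n\rceil$ therefore yields a word of length $O(n^2\Delta)$ that is nontrivial only at $F$.

The conjugates of this word by words of length at most $\Delta$ generate the factor $\mathrm{SL}_2(F)$. By (c), every element of that factor has length $O(n^2\Delta^2)$. Every element of $\prod_{|F|>2}\mathrm{SL}_2(F)$ thus has length $O(n^3\Delta^2)$.

A unit $u$ equals $1$ in each factor $\mathbb F_2$. So this product of groups contains $\mathrm{diag}(u,u^{-1})$, which is the matrix of $W_u$. The corresponding pulse sequence differs from $W_u$ by a phase and a Pauli string. Both unitaries commute with translations, so the string has the same letter at every site. At most two further pulses remove it. ∎

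**Labels.** The *rank* of an $\mathbb F_2$-linear functional on a product of the fields $F$ is the sum of $\log_2|F|$ over the fields on which it is nonzero. Rank is subadditive. Put $c_1=2^{-16d-3}$.

**Lemma 2.** *Let $w,w'$ be vertex sets with $|w|\le4d$ and $|w'|\le4$. Either $w\cdot A^kw'=0$ for all $k\ge1$, or the functional $f\mapsto w\cdot fw'$ on $R$ has rank greater than $c_1\ell$.*

*Proof.* Suppose the rank is $r$ with $1\le r\le c_1\ell$. The sequence $s_k=w\cdot A^kw'$ obeys a monic linear recurrence of order $r$. Its characteristic polynomial is the product of the minimal polynomials of the fields on which the functional is nonzero.

Consider the first $16d+1$ powers of two that are at least $2r$. All of them are at most $\ell/2$. For such a power $K$, Eq. (4) shows that $s_K,\dots,s_{K+r-1}$ all vanish unless some pair in $w\times w'$ has its distance in $(K-r,K+r)$. These intervals are disjoint, and there are at most $16d$ pairs. So the sequence has $r$ consecutive zeros, and it vanishes from there on. By periodicity it vanishes for all $k\ge1$. ∎

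Let $I\subset R$ be the product of the fields with more than $16d^2$ elements. Its codimension is at most $32d^2$. Call an ideal $J\subset I$ *admissible* if its codimension in $R$ is at most $c_1\ell/2$. For such a $J$, define the *label* of a vertex set $w$ in a string $x$ to be the functional

$$\Lambda_w(x):\ f\mapsto w\cdot fx\qquad(f\in J).$$

It is linear in both $w$ and $x$. We write $\Lambda_i(x)$ for the label of a single vertex $i$. Since $J\subset AR$, Lemma 2 gives the following dichotomy for $|w|\le4d$ and $|w'|\le4$:

$$\begin{aligned}\Lambda_w(w')=0&\ \Longrightarrow\ w'\cdot A^kw=0\ \text{ for all }k\ge1,\\ \Lambda_w(w')\ne0&\ \Longrightarrow\ \operatorname{rank}\Lambda_w(w')\ge c_1\ell/2 .\end{aligned}\tag{5}$$

Let $\mathbb E_u$ denote the uniform average over the units that equal $1$ in the fields outside $J$. For any strings $x,x'$ and vertices $i,j$,

$$\mathbb E_u\,(-1)^{(ux)_i+(ux')_j}=\pm\prod_F\frac{-1}{|F|-1}, \tag{6}$$

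where the product runs over the fields of $J$ on which $\Lambda_i(x)$ and $\Lambda_j(x')$ differ. The prefactor is a sign depending on $(x,i)$ times a sign depending on $(x',j)$. If the labels differ by a functional of rank $r>0$, the modulus of Eq. (6) is at most $\min(2^{-r/2},1/16)$.

**Short relations among labels are rare.** For a vertex set $T$, write $X_T=\sum_{i\in T}X_i$, and define $Y_T$ and $Z_T$ in the same way.

**Lemma 3.** *Let $J$ be admissible and $|w|\le4d$. Let $P$ project onto the strings with $\Lambda_w(x)=0$. If $T$ is an intersection of one or more of the sets $A^kw$ with $k\ge1$, then*

$$X_TPO\approx Y_TPO\approx Z_TPO\approx0 .$$

*If $k\geq 1$ and $B_k$ is the sum of $X_iX_j$ over the edges with exactly one endpoint in $A^kw$, then $B_kPO\approx0$.*

*Proof.* Let $P_\xi$ project onto the strings with $\Lambda_w(x)=\xi$. Units act on functionals by $(u\xi)(f)=\xi(uf)$, and $W_uP_\xi W_u^\dagger=P_{u\xi}$. By Lemma 1 and Eq. (3), the norms $\|P_{u\xi}O\|_2$ and $\|P_\xi O\|_2$ differ negligibly. A functional of rank $r$ has an orbit of size at least $2^{r/2}$, and $\sum_\xi\|P_\xi O\|_2^2=1$. Therefore

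$$P_\xi O\approx0\quad\text{whenever }\operatorname{rank}\xi\ge c_1\ell/2 . \tag{7}$$

Let $V=\sum_eV_e$ be $H_X$, $H_Y$ or $H_{XX}$. Here $e$ is the vertex or edge whose bits the Pauli string $V_e$ flips. Suppose that $\xi=\Lambda_w(e_0)\ne0$ for one of the terms $e_0$. By Eqs. (3), (5) and (7),

$$0\approx P_\xi OV\approx P_\xi VO=\sum_eV_e\,P_{\Lambda_w(e_0+e)}\,O\approx\sum_{e:\,\Lambda_w(e)=\xi}V_e\,PO .$$

In the last step, each functional $\Lambda_w(e_0+e)$ is either zero or of large rank.

By the first line of Eq. (5), the value $\Lambda_w(e)$ determines $e\cdot A^kw$ for every $k\ge1$, and all these bits vanish when $\Lambda_w(e)=0$. So $X_T$, $Y_T$ and $B_k$ are sums of complete groups of terms of the kind just treated. Finally, $[X_T,Y_T]=2iZ_T$ gives the claim for $Z_T$. ∎

**Lemma 4.** *Let $J$ be admissible. The strings $x$ with $\Lambda_w(x)=0$ for some $w$ with $1\le|w|\le4d$ form a rare set.*

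*Proof.* Fix $p$ with $2^p>4d$ and a power of two $K\ge p$, both depending only on $d$. Call two vertices *distant* if their distance is at least $5K$. We proceed in three steps.

*Step 1: strings in which two distant vertices have the same label are rare.* Let $w=\{a,b\}$ be a distant pair, and let $P$ be as in Lemma 3. For $1\le k\le p$, put

$$S_k=\{a\pm ke_\mu,\ b\pm ke_\mu:\ 1\le\mu\le d\}.$$

We claim that $S_k=A^kw\cap A^{2K-k}w$. The contributions of $a$ and $b$ lie in disjoint balls of radius $2K$, so it suffices to consider $a$. The set $A^k\{a\}$ lies within distance $k$ of $a$. By Eq. (4), $A^{2K-k}\{a\}$ is the sum of the sets $A^{K-k}\{a\pm Ke_\mu\}$. The only vertex within distance $k$ of $a$ and within distance $K-k$ of $a\pm Ke_\mu$ is $a\pm ke_\mu$. It is reached from each of these two vertices by exactly one walk of the given length. This proves the claim.

By Lemma 3, the operators $X_{S_k}$, $Y_{S_k}$, $Z_{S_k}$ and $B_k$ annihilate $PO$ up to negligible error. For $k<p$, so does

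$$[Z_{S_k},[Z_{S_{k+1}},B_k]]=-4\sum_{\langle ij\rangle:\ i\in S_k,\ j\in S_{k+1}}Y_iY_j .$$

The sets $S_1,\dots,S_p$ make up $4d$ disjoint chains of $p$ qubits, and the edges in this sum are the $k$-th edges of the chains.

We have thus found the operators $X_k$, $Y_k$ and $Y_kY_{k+1}$ of a single chain, each summed over the $4d$ chains. On one chain these operators generate $\mathfrak{su}(2^p)$. A vector annihilated by all the sums would therefore be fixed by $g^{\otimes4d}$ for every $g\in\mathrm{SU}(2^p)$. Taking $g=e^{2\pi i/2^p}\mathbb 1$ shows that such a vector is zero. The sum of the squares of our operators is consequently bounded below by a positive constant that depends only on $d$. Hence $PO\approx0$. A union over the pairs completes the step.

*Step 2: a relation forces repeated labels.* Let $|w|\le4d$, and let $T$ be $Aw$ or $A^{8K}w$. By Eq. (4), $|T|\le h:=8d^2$. We show that the following rule fails only on a rare set of strings:

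$$\text{if }\Lambda_w(x)=0,\text{ then no label occurs exactly once among the vertices of }T. \tag{8}$$

The unitary $W_u$ commutes with $P$. Lemma 3 and Eq. (3) therefore give $W_u^\dagger Z_TW_u\,PO\approx0$ for every unit $u$. The operator $W_u^\dagger Z_TW_u$ is diagonal, with entries $\sum_{i\in T}(-1)^{(ux)_i}$. It thus suffices to show that

$$\mathbb E_u\Big(\sum_{i\in T}(-1)^{(ux)_i}\Big)^2\ge2^{-h^2} \tag{9}$$

whenever some label occurs exactly once in $T$.

Group the terms by label. By Eq. (6), the left side becomes a quadratic form evaluated on an integer vector that has an entry $\pm1$. The matrix of the form is indexed by the distinct labels. It is the entrywise product, over the fields of $J$, of the matrices

$$\frac{|F|\,D_F-\mathbf 1\mathbf 1^{\mathsf T}}{|F|-1}.$$

Here $D_F$ has entry $1$ when two labels agree on $F$, and entry $0$ otherwise.

The Cauchy–Schwarz inequality gives $\mathbf 1\mathbf 1^{\mathsf T}\preceq hD_F$. Since $|F|>2h$, each factor is at least $D_F/2\succeq0$, and each has unit diagonal. Choose at most $h^2$ fields that together separate all pairs of distinct labels. The entrywise product of their matrices $D_F$ is the identity. By the Schur product theorem, the full matrix is at least $2^{-h^2}$ times the identity. This proves Eq. (9).

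*Step 3: the remaining strings satisfy no short relation.* Discard the rare sets of Steps 1 and 2, for all $N^{O(1)}$ choices of $w$. Let $x$ be a string that remains.

Suppose two vertices $a\ne b$ have the same label in $x$. They are not distant, so they lie in the same torus. The set $A^{8K}\{a,b\}$ consists of the $2d$ pairs $\{a,b\}\pm8Ke_\mu$, and vertices from different pairs are distant. By rule (8), the two vertices of each pair have the same label.

We may repeat this argument. Since $8K$ is invertible modulo $\ell$, every translate of $\{a,b\}$ consists of two vertices with the same label. All the vertices $a+m(b-a)$, $m\in\mathbb Z$, therefore have the same label. Some coordinate of $b-a$ has absolute value in $[1,5K)$, so for a suitable $m$ that coordinate of $m(b-a)$ has absolute value in $[5K,10K)$. This gives two distant vertices with the same label, a contradiction.

So all labels in $x$ are distinct. Now let $1\le|w|\le4d$. For large $\ell$, there is a vertex $a\in w$ such that no vertex of $w$ in the same torus has first coordinate $a_1+1$ or $a_1+2$. Then $a+e_1\in Aw$, so $Aw$ is nonempty. Rule (8) with $T=Aw$ shows that $\Lambda_w(x)\neq0$. ∎

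**The labels determine the string up to symmetry.**

**Lemma 5.** *Let $O_Z$ be obtained from $O$ by keeping only the entries $O_{xx'}$ with $x'\in\mathcal Ax$. Then $O\approx O_Z$.*

*Proof.* Use labels and $\mathbb E_u$ for the ideal $I$, and put $r=\lceil4\log_2(20N)\rceil$. Call $x$ *generic* if $\Lambda_w(x)$ has rank greater than $r$ for every $w$ with $1\le|w|\le4d$.

A functional of rank at most $r$ vanishes on an ideal $J\subset I$ of codimension at most $r$ in $I$. Such an ideal is specified by a binary polynomial of degree at most $r$, so there are at most $2^{r+1}=N^{O(1)}$ of them. They are all admissible when $c_0$ is small and $\ell$ is large. By Lemma 4, the strings that are not generic form a rare set.

Put $\chi_{x,i}(u)=(-1)^{(ux)_i}$ and $m_x=\sum_i\chi_{x,i}$. The number $m_x(u)$ is the eigenvalue of $W_u^\dagger H_ZW_u$ on $|x\rangle$. By Lemma 1 and Eq. (3), the quantity

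$$2^{-N}\sum_{x,x'}|O_{xx'}|^2\ \mathbb E_u(m_x-m_{x'})^2$$

is negligible. It therefore suffices to show that if $x$ is generic and $\mathbb E_u(m_x-m_{x'})^2<1/4$, then $x'\in\mathcal Ax$.

For such a pair, Eq. (6) gives $\mathbb E_u\,\chi_{x,i}m_x\ge1-N2^{-r/2}\ge0.95$ for every $i$. By the Cauchy–Schwarz inequality, $\mathbb E_u\,\chi_{x,i}m_{x'}>0.45$.

Say that $j$ *matches* $i$ if $\Lambda_i(x)+\Lambda_j(x')$ has rank at most $r/2$. The vertices $j$ that do not match $i$ contribute at most $N2^{-r/4}\le0.05$ to the last average. So every $i$ has a match. Since $x$ is generic and rank is subadditive, no $j$ matches two different vertices. Matching is therefore a permutation $j=\tau(i)$, and

$$\mathbb E_u\,\chi_{x,i}\,\chi_{x',\tau(i)}>0.4 .$$

By Eq. (6), the two labels are equal and $\chi_{x,i}=\chi_{x',\tau(i)}$. Taking $u=1$ gives $x'=\tau x$. Equality of the labels gives $fx'=\tau fx$ for all $f\in I$. Since $Af\in I$ as well,

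$$A\tau fx=Afx'=\tau Afx\qquad(f\in I).$$

Every row $w$ of the matrix $\tau^{-1}A\tau+A$ thus satisfies $\Lambda_w(x)=0$. Each row has weight at most $4d$, and $x$ is generic, so each row is zero. Hence $\tau$ commutes with $A$, which means that $\tau\in\mathcal A$. ∎

**Combining two bases.** For $\omega\in\mathcal A$, let $\varphi(\omega)$ be the fraction of strings fixed by $\omega$. For odd $\ell\geq5$, the automorphisms of the torus are the $2^dd!\,n$ affine maps whose linear part is a signed permutation [25]. The fixed vertices of a nontrivial one are either absent or form a coset of a proper subgroup. It therefore moves at least $n/2$ vertices.

A permutation that moves $m$ vertices has $\varphi\le2^{-m/2}$. So if $\omega$ moves vertices in exactly $k$ of the tori, then $\varphi(\omega)\le2^{-kn/4}$. There are at most $(t^2\,2^dd!\,n)^k$ such $\omega$. It follows that

$$\eta:=\sum_{\omega\ne1}\varphi(\omega)^{1/2}\le\sum_{k\ge1}\big(t^2\,2^dd!\,n\,2^{-n/8}\big)^k$$

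is negligible.

**Lemma 6.** *There are numbers $f_\tau$ with $\sum_\tau|f_\tau|^2\le1$ and $O\approx\sum_{\tau\in\mathcal A}f_\tau\tau$.*

*Proof.* Assign each nonzero entry of $O_Z$ to one automorphism that maps its column string to its row string. This writes $O_Z=\sum_\tau\Phi_\tau\tau$, where each $\Phi_\tau$ is diagonal and $\sum_\tau\|\Phi_\tau\|_2^2\le1$.

The global Hadamard transform commutes with every $\tau$. Conjugating $O_Z$ by it gives $O_X=\sum_\tau\Psi_\tau\tau$, where $\Psi_\tau$ is diagonal in the $X$ basis and $\|\Psi_\tau\|_2=\|\Phi_\tau\|_2$. By Eq. (3) and Lemma 5, $O_X\approx O$.

For any diagonal $\Phi$ and any $\Psi=\sum_s\hat\Psi(s)X^s$,

$$\big|2^{-N}\mathrm{Tr}(\Phi^\dagger\Psi\omega)\big|=\Big|2^{-N}\sum_x\overline{\Phi_{xx}}\;\hat\Psi(x+\omega x)\Big|\le\varphi(\omega)^{1/2}\|\Phi\|_2\|\Psi\|_2 . \tag{10}$$

This follows from the Cauchy–Schwarz inequality, because the linear map $x\mapsto x+\omega x$ takes each of its values on a fraction $\varphi(\omega)$ of the strings.

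Put $f_\tau=2^{-N}\mathrm{Tr}\,\Phi_\tau$ and $O'=\sum_\tau f_\tau\tau$, and expand $\langle O_Z-O',O_X\rangle$ as a sum over pairs $\tau,\tau'$. The terms with $\tau=\tau'$ vanish, since $\Phi_\tau-f_\tau$ is a combination of nontrivial $Z$ strings. By Eq. (10) and the Cauchy–Schwarz inequality, the other terms sum to at most $\eta$ in modulus. Thus $\langle O',O_X\rangle$ differs negligibly from $1$.

Since $\langle\tau,\tau'\rangle=\varphi(\tau^{-1}\tau')$, we also have $\|O'\|_2^2\le(1+\eta)\sum_\tau|f_\tau|^2\le1+\eta$. Together these bounds give $O'\approx O_X\approx O$. ∎

**End of the proof of Theorem 1.** Let $V$ be a generator, and put $V_\tau=V-\tau V\tau^{-1}$. Then

$$[V,O']=\sum_\tau f_\tau V_\tau\tau\approx0 .$$

The operators $V_\tau$ are all diagonal in the $Z$ basis or all diagonal in the $X$ basis, and they have norm at most $2dN$. The cross terms in $\|[V,O']\|_2^2$ therefore total at most $(2dN)^2\eta$. If $V_\tau\ne0$, then $\|V_\tau\|_2\ge1$, because $V_\tau$ is an integer combination of Pauli strings. Hence $\sum_{\tau:V_\tau\ne0}|f_\tau|^2$ is negligible.

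Summing over the at most $(d+2)n$ generators shows that $\sum_{\tau\notin\mathcal G}|f_\tau|^2$ is negligible. So $O\approx\sum_{\tau\in\mathcal G}f_\tau\tau$, which lies in $\mathcal S$. But $O$ is a unit vector orthogonal to $\mathcal S$. It follows that

$$1\le N^C(\varepsilon+2^{-\ell})^c .$$

We have $N\le\ell^d2^{c_0\ell}$. For small $c_0$ and large $\ell$, this gives $\varepsilon\ge\frac12N^{-C/c}$, which is Eq. (2). ∎

### Appendix II

This appendix derives Theorem 2 from Theorem 1.

By Schur's lemma, $\mathsf U_G$ is a product of unitary groups. Their dimensions are the multiplicities of the irreducible representations of $G$ on the $n$ qubits. As shown above, each nontrivial element of $G$ has trace at most $2^{3n/4}$. The character formula therefore shows that, for large $\ell$, each multiplicity is at least

$$\frac{2^n-|G|\,2^{3n/4}}{|G|}\ge\frac{2^n}{2|G|}.$$

We use the following form of Levy's lemma [26]. Consider a product of unitary groups, each of dimension at least $D$, with the Haar measure. If a real function $f$ is $\kappa$-Lipschitz for the Euclidean sum of the unnormalized Hilbert–Schmidt metrics, then

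$$\Pr\big[\,|f-\langle f\rangle|\ge s\,\big]\le2e^{-cDs^2/\kappa^2}$$

for an absolute constant $c>0$.

The objective $E$ is $2$-Lipschitz in the operator norm of $U$, and hence also in this metric. Integrating the tail and using $|G|=O(n)$ gives

$$\big\langle(E-\bar E)^t\big\rangle_{\rm Haar}\le\big(Ctn\,2^{-n}\big)^{t/2}.$$

To transfer this bound to the circuit, write

$$(E-\bar E)^t=\mathrm{Tr}\big[(H-\bar E)^{\otimes t}\,U^{\otimes t}\rho^{\otimes t}U^{\dagger\otimes t}\big].$$

The unnormalized Hilbert–Schmidt norms of $\rho^{\otimes t}$ and $(H-\bar E)^{\otimes t}$ are at most $1$ and $2^t2^{nt/2}$. By Theorem 1, at depth $L\ge(nt)^{C_0+2}/\delta$ the circuit average differs from the Haar average by at most

$$e^{-(nt)^2}\,2^t\,2^{nt/2}\le2^{-nt/2}.$$

This proves the first bound of Theorem 2.

As a function of a single angle $\theta_k$, the quantity $E-\bar E$ is a trigonometric polynomial of degree at most $m=2dn$. The Riesz interpolation formula [27] provides shifts $s_j$ and coefficients $b_j$, depending only on $m$, such that

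$$\partial_kE=\sum_{j=1}^{2m}b_j\big(E(\theta_k+s_j)-\bar E\big),\qquad\sum_j|b_j|=m .$$

A shifted angle is still $\delta$-spread, so the first bound applies to every term. Minkowski's inequality then gives

$$\big\langle(\partial_kE)^t\big\rangle^{1/t}\le2dn\,\big(C'tn\,2^{-n}\big)^{1/2},$$

which is the second bound. ∎
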